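# Knowing a Shift Is Not Enough: Sharp Minimax Distortion of Linear Repair under Unknown Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear eraser that deletes the empirical mean difference between two Gaussian sources leaves a known, minimax-optimal share of their shift, whatever the covariance. Its distortion does depend on how well the covariance is learned. We ask for the least covariance-adjusted distortion at which this residual can be kept. With $n$ calibration samples in dimension $d$, $d/n\to\gamma$, and residual $\varepsilon$, we find the minimax value in closed form. For $\gamma<1$ it is strictly below the cost $1/(1-\gamma)$ of LEACE, and the optimal eraser improves on LEACE at every covariance. For $\gamma\ge1$ it is $3\gamma/\varepsilon$, while mean projection and unregularized LEACE have unbounded worst-case cost. The optimal eraser averages least-squares probes on nested sets of coordinates. We also find the whole residual–distortion frontier over all linear editors when the shift is revealed exactly. For $\gamma\ge1$, an editor that removes any of it has worst-case residual times distortion at least $1+\gamma$.

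## 1 Introduction

If the covariance of a representation were known, deleting a direction would have a fixed price: whiten, project, and lose one unit of variance out of $d$. Usually the covariance comes from the same small sample as the shift. A projection that looks orthogonal on that sample is oblique on new data, and it can move new data much further than intended.

Aimoldin et al. (2026) determined how much of a mean shift a shared linear editor can remove when the covariance is known. At calibration signal-to-noise ratio $\kappa$, the best editor of cost one leaves a share of about $\varepsilon=d/(d+\kappa)$. They call this minimax value the frontier, and show that mean projection (MP), SAL and LEACE all attain its residual. These methods have the same kernel but different costs. In their simulations at $d=64$ with $64$ pairs, LEACE costs about two.

*What is the least distortion at which the frontier can be kept when the covariance is unknown, and do standard erasers achieve it?*

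**The price of the frontier.** Theorem 2 gives the sharp answer for every limiting ratio $\gamma$ of dimension to sample size. When $n\le d$ it is asymptotically $3(d+\kappa)/n$. The price stays bounded as the sample covariance becomes singular, without any assumption on the spectrum.

**Where standard erasers stand.** None of the three is optimal (Proposition 3). LEACE overpays at every parameter when $\gamma<1$. At $\gamma=0.9$ and $\varepsilon=1/2$ it costs $10$, against the minimax value $4.48$. When $\gamma>1$, each of the three can cost more than deleting the entire representation.

**What a known shift buys.** Theorem 4 reveals the shift to the editor and finds the optimal residual at every budget. If $\gamma\ge1$, complete removal is still impossible at bounded cost. In that regime, the two theorems determine the frontier of all linear editors within a factor of three (Corollary 5).

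## 2 Related work

**Erasure from finite samples.** MP, SAL and LEACE are due to Haghighatkhah et al. (2022), Shao et al. (2023) and Belrose et al. (2023). LEACE minimizes distortion for the moments it is given, and our question concerns the error in those moments. We take the residual, the cost and the known-covariance frontier from Aimoldin et al. (2026). Kaleem (2026) proves the residual bound for a general covariance and observes that one deletion attains it whatever covariance estimate is used. The budget in that theorem counts deleted dimensions, so it does not charge for obliqueness.

**A prescribed direction.** The law of LEACE's cost is the real version of the adaptive beamforming law of Reed et al. (1974). Deleting a prescribed direction by a rank-one change is a linear regression problem, for which least squares is minimax and the minimax risk is infinite with too few samples (Mourtada, 2022). This accounts for the zero-residual end of Theorem 4. The empirical direction behaves differently because part of it is noise.

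**Triangular invariance and averaging.** Using the triangular group to improve a covariance estimator goes back to James and Stein (1961); see also Eaton and Olkin (1987) and, for least favorable priors, Tsukuma and Kubokawa (2012). Haff (1986) and Dey and Srinivasan (1991) improve the usual estimator of discriminant coefficients. Averaging nested regressions appears in Hansen (2007), and averaging inverses of compressed covariances in Marzetta et al. (2011). Our lower bound combines the Hunt–Stein argument (Kiefer, 1957) with a Gaussian variance profile in the manner of Pinsker (1980). Our contributions are the sharp values, the weights that attain them, and a lower bound that covers editors of every rank.

## 3 Statistical experiment and cost

A fresh representation is $H=V+S\delta/2$, with $S=\pm1$ and $V\sim N(0,\Sigma)$. The positive definite matrix $\Sigma$ is unknown and unrestricted. The calibration consists of independent vectors

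$$X\sim N(\mu,\Sigma),\qquad Z_1,\dots,Z_n\sim N(0,\Sigma),\qquad \kappa=\mu^\top\Sigma^{-1}\mu>0,\tag{1}$$

where $\mu$ is a positive multiple of $\delta$. Write $W=\sum_jZ_jZ_j^\top$.

Two classes of size $N$ give (1) with $X=\sqrt{N/2}\,(\bar H^+-\bar H^-)$ and $n=2N-2$, and $W$ is their within-class scatter. The Gaussian pairs of Aimoldin et al. (2026), seen through an unknown invertible linear map, also give (1) after rescaling their contrasts and midpoints. Keeping the grand mean adds one to $n$ and changes no limit below.

**Cost and residual.** An editor chooses $M\in\mathbb R^{d\times d}$ from the calibration and an independent seed, and may know $\kappa$. Let $\Gamma^\top\Gamma=\Sigma^{-1}$, $\xi=\Gamma X$ and $u=\Gamma\mu/\sqrt\kappa$. The covariance-adjusted cost and residual are

$$C(M)=\mathbb E_V\|\Gamma(MV-V)\|^2=\|\Gamma(M-I)\Gamma^{-1}\|_F^2,$$

$$L(M)=\frac{(M\mu)^\top(M\Sigma M^\top)^+M\mu}{\kappa}=1-\|\Pi_{\Gamma\ker M}\,u\|^2 .$$

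Here $\Pi$ denotes orthogonal projection. The last identity and the bound $C(M)\ge\dim\ker M$ are Lemma 1 of Aimoldin et al. (2026) in whitened coordinates. A common offset only adds cost. Deleting a direction $v$ with a probe $q$ gives

$$M=I-\frac{vq^\top}{q^\top v},\qquad C(M)=\frac{(v^\top\Sigma^{-1}v)(q^\top\Sigma q)}{(q^\top v)^2}.\tag{2}$$

**The budget.** Only multiples of the identity have bounded cost for all $\Sigma$, so we impose the budget with high probability. Let

$$n\to\infty,\qquad d/n\to\gamma\in(0,\infty),\qquad \kappa/d\to c\in[0,\infty),\qquad\varepsilon=\frac1{1+c}.$$

A sequence of editors *meets budget $b$* if $\sup\mathbb P(C>b')\to0$ for every $b'>b$. The supremum is over all $(\mu,\Sigma)$ with the given $\kappa$. Let $\mathcal R(b)$ be the infimum of $\limsup_n\sup\mathbb EL$ over such sequences.

## 4 The sharp price of an unknown covariance

With known covariance and $k\ge1$ deletions, the minimax residual is

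$$\mathcal R_d^*(k,\kappa)=(d-k)\,\mathbb E\frac1{d+2J},\qquad J\sim\operatorname{Pois}(\kappa/2),$$

and it tends to $\varepsilon$ for fixed $k$ (Aimoldin et al., 2026, Theorem 2). Any editor with kernel $\operatorname{span}\{X\}$ has expected residual exactly $\mathcal R_d^*(1,\kappa)$ at every $\Sigma$. Call an editor an *empirical eraser* if $MX=0$ almost surely. No other editor keeps the exact frontier.

**Lemma 1 (The frontier forces empirical erasure).** *Let $1\le k<d$. If $\dim\ker M\le k$ almost surely and $\mathbb EL\le\mathcal R_d^*(k,\kappa)$ at every parameter, then $M$ is an empirical eraser.*

*Proof.* Take $\Sigma=I$ and a uniform direction $u$. The Bayes risk is $\mathcal R_d^*(k,\kappa)$, and the posterior second moment of $u$ has a simple top eigenvalue along $X$ (Aimoldin et al., 2026, Appendices B and E). The editor is Bayes, so its kernel contains $X$. All laws in (1) have the same null sets. ∎

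It remains to find the cheapest empirical eraser. Write $x_{[i]}$ for the first $i$ coordinates of a vector and $A_{[i]}$ for the leading $i\times i$ block of a matrix. The least-squares probe on the first $i$ coordinates is

$$p_i=(n-i)\begin{pmatrix}W_{[i]}^{-1}X_{[i]}\\0\end{pmatrix}\in\mathbb R^d.$$

For $m_0\le m\le\min\{d,n-1\}$, the *nested eraser* is (2) with $v=X$ and

$$q=\sum_{i=1}^m(a_i-a_{i+1})\,p_i,\qquad a_i=\Big(1-\frac{\min\{i,m_0\}}n\Big)^2\quad(i\le m),\qquad a_{m+1}=0.\tag{3}$$

**Theorem 2 (Minimax distortion at the frontier).** *Define $b^*$ by*

$$\frac1{b^*}=\begin{cases}1-\gamma+\varepsilon\gamma^2\,\dfrac{1+3\rho}{3(1+\rho)^3},\qquad\rho=\sqrt{(1-\gamma)(1-\varepsilon)},&\gamma<1,\\[10pt]\dfrac{\varepsilon}{3\gamma},&\gamma\ge1.\end{cases}\tag{4}$$

*(i) The nested eraser meets budget $b^*$. For $\gamma<1$, take $m=d$ and $m_0=\lfloor d/(1+\rho)\rfloor$, where $\rho$ may be estimated from the calibration. For $\gamma\ge1$, take $m=m_0$ with $m/n\to1$ sufficiently slowly.*

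*(ii) For every $b<b^*$ and every empirical eraser, of any rank and possibly randomized, there is a sequence of parameters along which $\mathbb P(C\le b)\to0$.*

**Proof idea (Appendices B–D).** Let $F(x)=\|\xi_{[xn]}\|^2/n$ under a lower triangular whitening, and put $h(x)=F(x)/(1-x)$. The probes have nearly orthogonal increments, with signal $p_{xn}^\top X\approx nF(x)$ and variance $p_{xn}^\top\Sigma p_{xn}\approx nh(x)$. The best combination therefore has

$$\frac1C\approx\frac n{d+\kappa}\int_0^{\min\{1,\gamma\}}\frac{F'(x)^2}{h'(x)}\,dx.$$

Calibration noise guarantees $F'\ge1$, and the worst case decides where the signal goes. If $\gamma>1$, it goes beyond coordinate $n$, where no regression can be fitted. The integral is then $\int_0^1(1-x)^2dx=1/3$. If $\gamma<1$, it is spread over the coordinates after $m_0$.

For the converse, we choose a prior on $\Sigma$ under which the error of the fitted whitening is a triangular matrix with independent Gaussian rows. Conjugation by this matrix inflates the cost of every editor by a computable amount.

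**Reading the formula.** The price increases as the residual falls, and it approaches LEACE's only as $\varepsilon\to0$. The noise in $X$ causes the residual, but it also gives a well-estimated probe something to read. For $\gamma\ge1$, the single probe $p_{n/2}$ already guarantees $4\gamma/\varepsilon$, and averaging lowers the constant to three.

| $\gamma$ | $b^*$ at $\varepsilon=1$ | $b^*$ at $\varepsilon=1/2$ | $b^*$ at $\varepsilon=1/4$ | LEACE, worst case |
|---|---|---|---|---|
| 0.5 | 1.71 | 1.88 | 1.95 | 2 |
| 0.9 | 2.70 | 4.48 | 6.27 | 10 |
| 1 | 3 | 6 | 12 | $\infty$ |
| 4 | 12 | 24 | 48 | $\infty$ |

### 4.1 A comparison with standard erasers

MP and centered rank-one SAL use $q=X$. On two class samples, LEACE uses $q=(W+XX^\top)^+X$.

**Proposition 3 (Cost of standard erasers).** *If $n\ge d$, LEACE has $C\sim1+\chi^2_{d-1}/\chi^2_{n-d+2}$ at every parameter, with independent chi-square variables. For every $\gamma$, MP and SAL have $C/d\Rightarrow(1+c)/\chi_1^2$ along some parameter sequence. If $\gamma>1$, so does LEACE.*

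The first statement is the classical law cited in Section 2, and Appendix A proves the others. For $\gamma<1$, the nested eraser has the same residual as LEACE on every fit. It also costs less with probability tending to one, uniformly over parameters. Shrinkage versions of LEACE keep the same kernel, so Theorem 2(ii) binds them too.

## 5 Repair with a known shift

A larger $\kappa$ raises $b^*$, but an editor could decline to remove so much. To see how far this helps, reveal $\mu$ and $\kappa$ and allow any kernel. Let $\mathcal R^{\rm known}(b)$ be the resulting minimax residual.

**Theorem 4 (All-linear frontier with a known shift).** *For $d/n\to\gamma$, any sequence $\kappa>0$ and any $b>0$,*

$$\mathcal R^{\rm known}(b)=\min\left\{1,\ \frac{\big(b^{-1}-(1-\gamma)_+\big)_+}{(1+\gamma)^{-1}-(1-\gamma)_+}\right\}.\tag{5}$$

**Proof idea (Appendix E).** The cheapest deletion regresses one fixed coordinate out of the others and costs $1+\gamma$. Deleting the shift itself costs $1/(1-\gamma)_+$. The optimal kernel lies between these two directions, and the reciprocal cost is linear in the residual.

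Below budget $1+\gamma$, nothing can be removed in the worst case. When $\gamma\ge1$, the residual beyond that point is $(1+\gamma)/b$.

**Corollary 5 (Fewer samples than dimensions).** *For $\gamma\ge1$ and an unknown shift,*

$$\min\Big\{1,\max\Big\{\varepsilon,\frac{1+\gamma}b\Big\}\Big\}\le\mathcal R(b)\le\min\Big\{1,\max\Big\{\varepsilon,\frac{3\gamma}b\Big\}\Big\}.$$

*Proof.* Theorem 4 gives one lower bound. For the other, take $\Sigma=I$, replace the editor by the identity whenever $C>b+1$, and apply the known-covariance frontier.

The upper bound is Theorem 2 if $3\gamma/b\le\varepsilon$, and is trivial if $3\gamma/b\ge1$. Otherwise replace $X$ by $X\cos\alpha+Z_n\sin\alpha$, where $1+c\cos^2\alpha=b/(3\gamma)$. Apply Theorem 2 with the remaining $n-1$ samples. ∎

With known covariance, every fixed budget $b\ge1$ gives the same limiting residual. Here the residual is of order $\gamma/b$ until it reaches the calibration limit.

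## 6 Discussion

**Using the formula.** For two equal classes with squared Mahalanobis separation $\theta^2$ and total size about $n\le d$, keeping the frontier requires a budget of about $3d/n+3\theta^2/4$. A strong shift makes its direction easy to learn from few samples, and the covariance then becomes the bottleneck. One Cholesky factorization of $W_{[m]}$ gives all the probes in (3).

**Limitations.** The two theorems are asymptotic and Gaussian. Distortion is measured in the whitened metric, which counts small-variance directions as much as large ones. The covariances used in the lower bound are very ill-conditioned, and prior knowledge of the spectrum can lower the price.

**What remains open.** For an unknown shift and $b<b^*$, we only bound $\mathcal R(b)$. In particular, Theorem 2(ii) concerns empirical erasers. It does not exclude cheaper editors that miss the exact frontier but approach it in the limit.

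---

# Supplementary Materials

**Roadmap.** Appendix A collects Wishart facts and proves Proposition 3. Appendix B proves Theorem 2(i). Appendix C develops a cost bound for arbitrary editors, which Appendices D and E apply to Theorem 2(ii) and Theorem 4. The letter $K$ denotes constants independent of $n$, and $\tau=\gamma/\varepsilon=\lim(d+\kappa)/n$.

## A Wishart facts and proof of Proposition 3

Let $A$ be a $k\times k$ Wishart matrix with identity covariance and $l\ge k$ degrees of freedom. For an independent unit vector $e$,

$$e^\top A^{-1}e\sim\frac1{\chi^2_{l-k+1}},\qquad\frac{\|A^{-1}e\|^2}{(e^\top A^{-1}e)^2}\sim1+\frac{\chi^2_{k-1}}{\chi^2_{l-k+2}}.\tag{6}$$

Both follow by regressing the $e$ coordinate on the others (Muirhead, 1982, Section 3.2). If $l-k\to\infty$ and $(f,g)$ is independent of $A$, polarization gives

$$(l-k)\,f^\top A^{-1}g=f^\top g+o_P(\|f\|\|g\|).\tag{7}$$

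If $k/l$ stays bounded away from one, then $A\succeq(l/K)I$ with probability tending to one (Davidson and Szarek, 2001).

For $n\ge d$, LEACE's probe is proportional to $W^{-1}X$, so (2) and (6) give its law.

For MP and SAL, take $\mu=\sqrt\kappa e_d$ and $\Sigma=\operatorname{diag}(s^2,1,\dots,1)$. As $s\to\infty$, the direction of $\Sigma^{1/2}q$ tends to $\pm e_1$, so $C\to\|\xi\|^2/\xi_1^2$.

For LEACE with $n+1<d$, take the same $\mu$ and $\Sigma=\operatorname{diag}(s^2I_{n+1},I)$. The data matrix with first row $X^\top$ is $(sA_1,A_2)$, where $A_1$ is square and standard Gaussian. Then $q=(sA_1,A_2)^+e_1$ and $\Sigma^{1/2}q\to(A_1^{-1}e_1,0)$. Hence $C\to\|\xi\|^2\|A_1^{-1}e_1\|^2$, and the second factor is $1/\chi^2_1$ by (6).

In both cases $\|\xi\|^2/d\to1+c$. Letting $s$ grow fast enough with $n$ proves the claims. ∎

## B Proof of Theorem 2(i)

### B.1 Nested probes have orthogonal increments

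Choose $\Gamma$ lower triangular. Whitening the data then replaces each $p_i$ by $\Gamma^{-\top}p_i$, so we may assume $\Sigma=I$ and $X=\xi$.

**Lemma 6.** *Fix $y<1$. There is an event $\mathcal G$ of probability tending to one such that, uniformly over parameters and $i\le j\le\min\{d,yn\}$, we have $\|p_i\|^2\le Kn$ on $\mathcal G$ and*

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\big|p_i^\top\xi-\|\xi_{[i]}\|^2\big|\Big]=o(n),\qquad\mathbb E\Big[\mathbf 1_{\mathcal G}\Big|p_i^\top p_j-\frac{\|\xi_{[i]}\|^2}{1-i/n}\Big|\Big]=o(n).$$

*Proof.* Let $\mathcal G$ require $\|\xi\|^2\le Kn$ and $W_{[i]}\succeq(n/K)I$ for the largest allowed $i$, hence for all of them. Both errors are $O(n)$ on $\mathcal G$. It therefore suffices to show that they are $o_P(n)$ along every sequence of parameters and indices. For the first error, and for the second when $i=j$, this follows from (6).

For $i<j$, partition $W_{[j]}$ after coordinate $i$. Put

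$$B=W_{[i]}^{-1}W_{12},\qquad A=W_{22}-W_{21}B,\qquad f=W_{[i]}^{-1}\xi_{[i]},\qquad\xi'=(\xi_{i+1},\dots,\xi_j).$$

Given $W_{[i]}$ and $\xi$, the columns of $B$ are independent $N(0,W_{[i]}^{-1})$, and $A$ is an independent Wishart matrix with $n-i$ degrees of freedom. Block inversion gives

$$\frac{p_i^\top p_j}{(n-i)(n-j)}=\|f\|^2+(B^\top f)^\top A^{-1}(B^\top\xi_{[i]}-\xi').$$

The $j-i$ coordinate pairs of $(B^\top f,B^\top\xi_{[i]})$ are conditionally independent centered Gaussians. Their variances are $O_P(n^{-2})$ and $O_P(1)$, and their covariance is $\|f\|^2$. So the two vectors flanking $A^{-1}$ have inner product $(j-i)\|f\|^2+O_P(n^{-1/2})$, and the product of their norms is $O_P(1)$.

By (7), the right side is $\|f\|^2(n-i)/(n-j)+o_P(1/n)$. Thus $p_i^\top p_j=\|p_i\|^2+o_P(n)$. ∎

### B.2 Evaluation of the nested eraser

Suppose $m_0/n\to x_0$ and $m/n\to y<1$, and put $t=1-x_0$. By (2),

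$$\frac1C\ge\frac{2q^\top\xi-\|q\|^2}{\|\xi\|^2},\qquad\frac{\|\xi\|^2}n\to\tau.\tag{8}$$

The weights in (3) are nonnegative and sum to at most one. Summing Lemma 6 gives

$$2q^\top\xi-\|q\|^2=\sum_{l\le m}\phi_l\,\xi_l^2+o_P(n),\qquad\phi_l=\sum_{i=l}^m(a_i-a_{i+1})\Big(2-\frac{a_i+a_{i+1}}{1-i/n}\Big).$$

Uniformly in $l\le m$,

$$\phi_l=\phi_*+\int_{\min\{l/n,x_0\}}^{x_0}4x(1-x)\,dx+o(1),\qquad\phi_*=2t^2-\frac{t^4}{1-y}.$$

The integral is nonnegative. The $\xi_l^2$ are independent, with means at least one and total variance $O(n)$. Therefore

$$\frac{2q^\top\xi-\|q\|^2}n\ge\phi_*\frac{\|\xi_{[m]}\|^2}n+\frac43x_0^3-x_0^4-o_P(1).\tag{9}$$

**The case $\gamma\ge1$.** Take $x_0=y$, so $\phi_*=2t^2-t^3\ge0$. As $y\uparrow1$, $\frac43y^3-y^4\to\frac13$. By (8) and a diagonal choice of $y$, the eraser meets budget $3\tau=b^*$.

**The case $\gamma<1$.** Take $y=\gamma$ and $x_0=\gamma/(1+\rho)$. Substituting the definitions of $\rho$ and $b^*$ gives

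$$t^2=(1-\gamma)\Big(1-\frac{x_0^2}\tau\Big),\qquad\frac\tau{b^*}=(1-\gamma)\tau+\gamma x_0^2-\frac23x_0^3.\tag{10}$$

The first identity implies $\phi_*=(1-\gamma)(1-x_0^4/\tau^2)$ and $(1-\gamma)x_0^2/\tau=2x_0-x_0^2-\gamma$. Hence

$$\phi_*\tau+\tfrac43x_0^3-x_0^4=\tau/b^*,$$

and (8)–(9) give budget $b^*$.

Finally, $(1-d/n)X^\top W^{-1}X\to\tau$ in probability by (6), which gives a consistent estimate of $\rho$. Using it changes the weights by $o_P(1)$ in $\ell^1$, and hence changes $q$ by $o_P(\sqrt n)$. The bound (9) is unaffected. ∎

## C A cost bound for every editor

### C.1 A triangular subexperiment

Let $\mathcal U$ be the group of lower triangular matrices with unit diagonal. Fix variances $1\le\sigma_i^2\le K$, and consider the experiment with parameter $\Gamma\in\mathcal U$ and

$$\xi=\Gamma X\sim N(0,\operatorname{diag}(\sigma_i^2)),\qquad\Gamma Z_j\sim N(0,I).\tag{11}$$

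Write row $i$ of $\Gamma$ as $(-\beta_i^\top,1,0,\dots,0)$. Coordinate $i$ of the data follows a linear regression on the earlier coordinates with coefficient $\beta_i$. Its noise variance is $\sigma_i^2$ for $X$ and one for each $Z_j$.

Fix $\eta\in(0,1/2)$. From now on, set

$$m=\min\{d,\lfloor(1-\eta)n\rfloor\},\qquad n'=(1+2\eta)n,$$

and let constants depend on $\eta$.

Build $\widehat\Gamma\in\mathcal U$ row by row, using weighted least squares for each $\beta_i$. For $i>m$, first add $i-1$ observations of regression $i$, with unit noise variance and with design points the columns of $\sqrt{\eta n}\,\widehat\Gamma_{[i-1]}^{-1}$. These make every regression identifiable, and an editor is free to ignore them.

A matrix $g\in\mathcal U$ acts on $X$ and $Z_j$ by multiplication. It acts on an added observation, viewed as a vector in $\mathbb R^i$, through $g_{[i]}$. Let $T$ be the full data transformed by $\widehat\Gamma$, and define

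$$z=\widehat\Gamma X,\qquad G=\widehat\Gamma W\widehat\Gamma^\top,\qquad U=\Gamma\widehat\Gamma^{-1},\qquad D=I-\widehat\Gamma M\widehat\Gamma^{-1}.$$

Then $z$ and $G$ are functions of $T$, and

$$\xi=Uz,\qquad C(M)=\|UDU^{-1}\|_F^2,\qquad\Gamma\ker M=U\{v:Dv=v\}.\tag{12}$$

**Lemma 7 (Decoupling).** *The law of $(U,T)$ does not depend on $\Gamma$. Given $T$, the rows of $U-I$ are independent, and the first $i-1$ entries of row $i$ are $N(0,\Omega_i)$, where*

$$\Omega_i^{-1}=G_{[i-1]}+\sigma_i^{-2}z_{[i-1]}z_{[i-1]}^\top+\mathbf 1\{i>m\}\,\eta nI.\tag{13}$$

*There is a prior on $\Gamma$ with the following property. For every editor, $(U,T,D)$ is within total variation $1/n$ of a triple with the same law of $(U,T)$ in which $D$ and $U$ are independent given $T$.*

*Proof.* By induction on rows, transforming the data by $g$ sends $\widehat\Gamma$ to $\widehat\Gamma g^{-1}$ and maps the experiment at $\Gamma$ to the one at $\Gamma g^{-1}$. The pair $(U,T)$ is unchanged, which proves the first claim.

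The added design points depend only on earlier data, so the likelihood is a product of Gaussian regression likelihoods. Under Lebesgue measure on $\mathcal U$, the posterior makes the $\beta_i$ independent and Gaussian, with means $\widehat\beta_i$ and precisions

$$W_{[i-1]}+\sigma_i^{-2}X_{[i-1]}X_{[i-1]}^\top+\mathbf 1\{i>m\}\,\eta n\,\widehat\Gamma_{[i-1]}^{-1}\widehat\Gamma_{[i-1]}^{-\top}.$$

Row $i$ of $U-I$ is $(\widehat\beta_i-\beta_i)^\top\widehat\Gamma_{[i-1]}^{-1}$, so its posterior precision is (13).

Lebesgue measure on $\mathcal U$ is left invariant and $\widehat\Gamma=U^{-1}\Gamma$. The joint measure of $(U,T,\widehat\Gamma)$ is therefore the sampling law of $(U,T)$ times Lebesgue measure. Restricting $\widehat\Gamma$ to a set of measure one identifies the posterior law of $U$ with its sampling law given $T$.

For the last claim, give row $i$ of $\Gamma$ independent $N(0,s^{2i})$ free entries. For fixed $g$, row $i$ of $g\Gamma$ is row $i$ of $\Gamma$ plus a combination of earlier rows, of mean square $O(s^{2i-2})$. By the chain rule, the relative entropy of the law of $g\Gamma$ from that of $\Gamma$ is $O(s^{-2})$ at fixed $d$.

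Since $\Gamma$ is independent of $(U,T)$, we may apply this with $g=U^{-1}$ and use Pinsker's inequality and dominated convergence. For large $s$, $\widehat\Gamma$ is independent of $(U,T)$ up to total variation $1/n$. Finally, $D$ is a function of $T$, $\widehat\Gamma$ and the seed. ∎

### C.2 The size of the whitening error

**Lemma 8.** *With probability tending to one,*

$$\|\Omega_i\|\le K/n\ \text{ for all }i,\qquad(\Omega_i^{-1})_{jj}\le n'-j\ \text{ for all }j<i\text{ with }j\le m.\tag{14}$$

*Moreover, for $i\le m$ there are independent standard Gaussians $g_i$ with*

$$z_i^2=\frac{\sigma_i^4\,g_i^2}{\sigma_i^2+h_{i-1}},\qquad\text{where}\quad\max_{i\le m}\Big|h_i-\frac{\sum_{l\le i}\sigma_l^2}{n-i}\Big|=o_P(1).\tag{15}$$

*Proof.* Let $\Gamma^0$ be the $m\times m$ least-squares estimate from the $Z_j$ alone. Then $\Gamma^0W_{[m]}\Gamma^{0\top}=\operatorname{diag}(s_j)$ with $s_j\sim\chi^2_{n-j+1}$. Put

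$$r=\Gamma^0X_{[m]},\qquad h_i=\sum_{j\le i}\frac{r_j^2}{s_j}=X_{[i]}^\top W_{[i]}^{-1}X_{[i]}.$$

By (6), $h_i\sim\|\xi_{[i]}\|^2/\chi^2_{n-i+1}$. Chi-square tail bounds give the limit in (15), and also $\max_j|s_j-(n-j)|=o_P(n)$.

Given the first $i-1$ coordinates of the data, $r_i\sim N(0,\sigma_i^2+h_{i-1})$. Its standardizations $g_i$ are thus independent. With probability tending to one, $\|r\|^2\le Kn$ and $\max_ir_i^2\le K\log n$.

Adding $X$ to each regression is a rank-one update. The Sherman–Morrison formula gives $\widehat\Gamma_{[m]}=(I-A)\Gamma^0$, with $A$ strictly lower triangular and

$$A_{ij}=\frac{r_ir_j}{(\sigma_i^2+h_{i-1})s_j}\quad(j<i),\qquad z_i=\frac{\sigma_i^2r_i}{\sigma_i^2+h_{i-1}}.$$

This proves (15). It also gives $G_{[m]}=(I-A)\operatorname{diag}(s_j)(I-A)^\top$ and $G_{jj}+z_j^2\le s_j+2r_j^2$, which proves the second bound in (14).

The first bound follows from (13) when $i>m$. For $i\le m$, note that $\|A\|_F\le\|r\|^2/\min_js_j\le K$. If $y=x+Ay$, then

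$$y_i^2\le2x_i^2+2\|A_{i\cdot}\|^2\|y_{[i-1]}\|^2.$$

Iterating gives $\|y\|^2\le2e^{2\|A\|_F^2}\|x\|^2$. So $(I-A)^{-1}$ is bounded and $G_{[m]}\succeq(n/K)I$. ∎

### C.3 Conjugation by a Gaussian triangular matrix

For a unit vector $v$, define

$$Q(v)=1+\sum_iv_{[i-1]}^\top\Omega_iv_{[i-1]},\qquad w_i=1+\sum_{j<i}(\Omega_i)_{jj}\,w_j.$$

**Lemma 9.** *Let $U=I+E$, where $E$ is strictly lower triangular with independent rows $N(0,\Omega_i)$ and $\|\Omega_i\|\le K/n$. The following hold uniformly over such deterministic covariances and over deterministic unit vectors $v,x$.*

*(a) $\|U\|$ and $\|U^{-1}\|$ are bounded by a constant with probability tending to one.*

*(b) $\operatorname{Var}(x^\top U^\top Uv)=O(1/n)$. In particular, $\|Uv\|^2=Q(v)+o_P(1)$.*

*(c) $\|U^{-\top}x\|^2=\sum_iw_ix_i^2+o_P(1)$.*

*(d) Uniformly over deterministic matrices $D$ with $Dv=v$,*

$$\frac1{\|UDU^{-1}\|_F^2}\le\frac{\sum_iv_i^2/w_i}{Q(v)}+o_P(1).$$

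*Proof.* (a) Each form $x^\top Ev$ is Gaussian with variance at most $K/n$. By a net argument, a principal block of size $k$ has norm $O(\sqrt{k/n})$ with probability at least $1-2e^{-k}$. This bounds $\|U\|$.

It also lets us split the indices into boundedly many consecutive intervals on which the diagonal blocks of $E$ have norm at most $1/2$. Let $U_0$ be the block diagonal part of $U$. Then $\|U_0^{-1}\|\le2$, and $U_0^{-1}(U-U_0)$ is nilpotent of bounded order and has bounded norm. A finite Neumann series bounds $\|U^{-1}\|$.

(b) The terms of $\sum_i(x_i+E_{i\cdot}x)(v_i+E_{i\cdot}v)$ are independent, with variances $O((x_i^2+v_i^2)/n+n^{-2})$.

(c) We first compute the mean. Let $Y=U^{-1}\zeta$ for an independent standard Gaussian vector $\zeta$. The recursion $Y_i=\zeta_i-\sum_{j<i}E_{ij}Y_j$ shows that the $Y_i$ are martingale differences with variances $w_i$. Hence $\mathbb E[U^{-1}U^{-\top}]=\operatorname{diag}(w_i)$.

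On the set in (a), the resolvent identity makes $E\mapsto\|U^{-\top}x\|^2$ Lipschitz with a bounded constant. A Lipschitz extension has variance $O(1/n)$ by the Gaussian Poincaré inequality. So $\|U^{-\top}x\|^2$ is within $o_P(1)$ of a deterministic number. That number is its mean up to $o(1)$, provided its second moment is bounded.

To bound the second moment, put $f=U^{-\top}x$, so that $f_j=x_j-\sum_{i>j}E_{ij}f_i$. Each $f_i$ depends only on rows after $i$. Summed in decreasing order of $i$, the terms are therefore conditionally symmetric. Expanding the fourth power shows that $\|S+\Delta\|_{L^4}^2\le\|S\|_{L^4}^2+3\|\Delta\|_{L^4}^2$ for a conditionally symmetric increment $\Delta$. Thus

$$\|f_j\|_{L^4}^2\le x_j^2+\frac{6K}n\sum_{i>j}\|f_i\|_{L^4}^2.$$

Iterating gives $\big\|\|f\|^2\big\|_{L^2}\le\sum_j\|f_j\|_{L^4}^2\le e^{6Kd/n}$.

(d) By (a), the left side is $O(\|D\|_F^{-2})$ with probability tending to one. It suffices to treat bounded $\|D\|_F$.

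Put $q=D^\top\mathbb E[U^\top U]v$. This vector is deterministic and bounded, and $q^\top v=Q(v)$ because $Dv=v$. Applying (b) to each column of $D$ gives

$$\mathbb E\|D^\top U^\top Uv-q\|^2=O(\|D\|_F^2/n).$$

By (a)–(c) and the Cauchy–Schwarz inequality,

$$\|UDU^{-1}\|_F^2\ge\frac{\|U^{-\top}D^\top U^\top Uv\|^2}{\|Uv\|^2}=\frac{\sum_iw_iq_i^2}{Q(v)}+o_P(1)\ge\frac{Q(v)}{\sum_iv_i^2/w_i}+o_P(1).$$

The last ratio is at least one, so we may take reciprocals. ∎

### C.4 The resulting inequality

On the event (14), $(\Omega_i)_{jj}\ge1/(\Omega_i^{-1})_{jj}\ge1/(n'-j)$ for $j\le m$. Induction gives $w_i\ge n'/(n'-\min\{i-1,m\})$. For large $n$, therefore,

$$1/w_i\le(1-i/n)\,\mathbf 1\{i\le m\}+4\eta.$$

Use the prior of Lemma 7, pass to the decoupled triple, and condition on $(T,D)$. For any unit vector $v$ determined by $(T,D)$ with $Dv=v$, Lemma 9 and (12) give

$$\frac1{C(M)}\le\frac{\sum_{i\le m}(1-i/n)\,v_i^2}{Q(v)}+4\eta+o_P(1),\qquad\|Uv\|^2=Q(v)+o_P(1).\tag{16}$$

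## D Proof of Theorem 2(ii)

Draw $\nu_i\sim N(0,\sigma_i^2-1)$, independently of each other and of $\Gamma$, and set $\mu=\Gamma^{-1}\nu$. This gives experiment (11). Below we specify a bounded profile $\sigma^2(x)\ge1$ with $\int_0^\gamma\sigma^2=\tau$. Choose the $\sigma_i^2$ as a discretization of it, adjusted by a uniform $o(1)$ so that $\sum_i(\sigma_i^2-1)=\kappa$.

An empirical eraser has $Dz=z$. Apply (16) to $v=z/\|z\|$, and use $Uz=\xi$, $\|\xi\|^2/n\to\tau$, (15) and the law of large numbers. With $h(x)=(1-x)^{-1}\int_0^x\sigma^2$, we get

$$\frac1C\le\frac1\tau\int_0^{\min\{\gamma,1-\eta\}}\frac{(1-x)\,\sigma^4(x)}{\sigma^2(x)+h(x)}\,dx+4\eta+o_P(1).\tag{17}$$

On an initial interval where $\sigma^2=1$, the integrand is $(1-x)^2$.

**The case $\gamma\ge1$.** Let $\sigma^2=1$ on $[0,1-\eta]$, and let it be constant on $(1-\eta,\gamma]$. The integral in (17) is at most $1/3=\tau/b^*$.

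**The case $\gamma<1$.** Take $\eta<1-\gamma$, and take $x_0,t$ as in (10). Put $x_1=1-t^2$, which exceeds $\gamma$. Let $\sigma^2=1$ on $[0,x_0]$ and

$$\sigma^2(x)=\Big(\frac{x_0t}{x_1-x}\Big)^2\qquad(x_0\le x\le\gamma).$$

Since $x_1-x_0=x_0t$, this profile is continuous and at least one. On $[x_0,\gamma]$, integration gives

$$h(x)=\frac{x_0^2}{x_1-x},\qquad\frac{(1-x)\,\sigma^2(x)}{\sigma^2(x)+h(x)}=t^2.$$

By (10), the total mass $(1-\gamma)h(\gamma)$ equals $\tau$, as required. The integral in (17) is

$$\frac{1-t^3}3+t^2(\tau-x_0)=(1-\gamma)\tau+\gamma x_0^2-\frac23x_0^3=\frac\tau{b^*}.$$

**Returning to a fixed strength.** In both cases choose $4\eta<1/b-1/b^*$. Then the prior average of $\mathbb P_{\Gamma,\nu}(C\le b)$ tends to zero.

Let $\nu'=\sqrt\kappa\,\nu/\|\nu\|$. Then $\mathbb E\|\nu-\nu'\|^2\le\operatorname{Var}(\|\nu\|^2)/\kappa\le K$. So we can choose a sequence $(\Gamma,\nu)$ with $\|\nu-\nu'\|^2\le2K$ and $\mathbb P_{\Gamma,\nu}(C\le b)\to0$.

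At fixed $\Gamma$, the event $\{C\le b\}$ depends only on the data and the seed. The Cauchy–Schwarz inequality for the Gaussian likelihood ratio gives

$$\mathbb P_{\Gamma,\nu'}(C\le b)^2\le e^{\|\nu-\nu'\|^2}\,\mathbb P_{\Gamma,\nu}(C\le b)\to0.$$

The parameter $(\Gamma,\nu')$ has strength exactly $\kappa$. ∎

## E Proof of Theorem 4

Put $\psi(\ell)=(1-\ell)(1-\gamma)_++\ell/(1+\gamma)$, a strictly increasing function. Formula (5) is the least $\ell\in[0,1]$ with $\psi(\ell)\ge1/b$, or one if there is none.

### E.1 An attaining editor

The identity has residual one at no cost, so fix $\ell\in[0,1]$ with $\psi(\ell)>0$. Let $v_0=\mu/\sqrt\kappa$ and choose a deterministic $f\ne0$ with $f^\top\mu=0$. Set

$$q_1=\frac f{\sqrt{f^\top Wf/n}},\qquad v_1=\frac{Wq_1}n,\qquad q_0=\frac{W^{-1}v_0}{v_0^\top W^{-1}v_0},$$

where $q_0$ is needed only for $\gamma<1$. Then $q_i^\top v_j=\mathbf 1\{i=j\}$.

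In whitened coordinates we may take $f\propto e_1$ and $v_0=e_d$. The first coordinate of $v_1$ is $\sqrt{W_{11}/n}$, and the others are independent $N(0,1/n)$. Hence, in probability,

$$\|q_1\|^2\to1,\qquad\|v_1\|^2\to1+\gamma,\qquad v_0^\top v_1\to0.$$

For $\gamma<1$, (6) gives $\|q_0\|^2\to1/(1-\gamma)$, and rotational symmetry about $e_d$ gives $q_0^\top q_1\to0$.

Use (2) with

$$v=\sqrt{1-\ell}\,v_0+\sqrt{\frac\ell{1+\gamma}}\,v_1,\qquad q=\sqrt{1-\ell}\,(1-\gamma)_+\,q_0+\sqrt{\frac\ell{1+\gamma}}\,q_1.$$

Then $\|v\|^2\to1$ and $(v^\top v_0)^2\to1-\ell$, while $q^\top v$ and $\|q\|^2$ both tend to $\psi(\ell)$. So $L\to\ell$ and $C\to1/\psi(\ell)$. The law of $(L,C)$ does not depend on the parameter, so the convergence is uniform.

### E.2 The lower bound

Take $\mu=\sqrt\kappa e_d$ and $\Gamma\in\mathcal U$. Since $\Gamma e_d=e_d$, the strength is $\kappa$ and $u=e_d$. With $X-\mu$ in place of $X$, this is experiment (11) with all $\sigma_i=1$. Use the decoupled triple of Lemma 7.

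Suppose the editor meets budget $b$. With probability tending to one, $\mathcal K=\{v:Dv=v\}$ has dimension at most $b+1$. If $\mathcal K=\{0\}$, then $L=1$.

Otherwise, apply Lemma 9(b) to an orthonormal basis of $\mathcal K$. Uniformly over unit $v\in\mathcal K$, we have $\|Uv\|^2=Q(v)+o_P(1)$. Since $\|\Omega_d\|\le K/n$, we also have $(Uv)_d=v_d+o_P(1)$. Let $v$ maximize $v_d^2/Q(v)$ over unit vectors in $\mathcal K$. It is determined by $(T,D)$, and (12) gives

$$1-L=v_d^2/Q(v)+o_P(1).\tag{18}$$

Because all $\sigma_i=1$, the first $m$ rows of $\widehat\Gamma$ are ordinary least-squares fits to the same $n+1$ samples. Thus $(G+zz^\top)_{[m]}$ is diagonal. In the formula $x^\top\Omega_ix=\max_y(2x^\top y-y^\top\Omega_i^{-1}y)$, restrict $y$ to the first $\min\{i-1,m\}$ coordinates and use (14). Summing over $i$ gives

$$Q(v)-v_d^2\ge\sum_{j\le m,\ j<d}\Big(1+\frac{d-j}{n'-j}\Big)v_j^2.$$

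Put $\gamma'=d/n'$ and $x=j/n'\le\min\{1,\gamma'\}$. Since $(1+\gamma')x\le2\gamma'$, the coefficient satisfies

$$\frac{1+\gamma'-2x}{1-x}\ge(1+\gamma')(1-x)\ge(1+\gamma')\Big(1-\frac jn\Big).$$

Therefore

$$\sum_{j\le m}\Big(1-\frac jn\Big)v_j^2\le\Big(1-\frac dn\Big)_+v_d^2+\frac{Q(v)-v_d^2}{1+\gamma'}.$$

Combining this with (16) and (18), we obtain

$$\frac1C\le(1-L)(1-\gamma)_++\frac L{1+\gamma/(1+2\eta)}+4\eta+o_P(1)\le\psi(L)+6\eta+o_P(1).$$

For every $b'>b$, with probability tending to one under the prior, either $L=1$ or $\psi(L)\ge1/b'-7\eta$. Taking expectations and letting $\eta\downarrow0$ and $b'\downarrow b$ proves (5). ∎
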